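# POINTWISE CONSISTENCY OF VARIABLE WINDOW KERNEL ESTIMATES OF UNBOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

The ordinary kernel estimator converges at almost every point, whatever the density. We show that this property is lost when the window widths follow the square root law. The cause lies in the peaks of the density, so the usual corrections for its tails do not help. We work on the line, with a compactly supported Lipschitz kernel. The ideal estimator is consistent almost everywhere if $f\log\log f$ is integrable where $f$ is large, and $\log\log$ cannot be replaced by any function of smaller order. The practical estimator has a bandwidth $h$ and a pilot bandwidth $h_1=O(h)$, which we take to lie in a polynomial range. If $h_1\asymp h$, it is consistent almost everywhere for every density. If $h_1\asymp h^\gamma$ with $\gamma>1$, as for the usual choices $n^{-1/5}$ and $n^{-1/9}$, the sharp condition is again that on $f\log\log f$. If the pilot bandwidth is allowed to fluctuate, the critical function becomes $f\log f$, to within a triple logarithmic factor. For every density the error is $o(\log\log n)$ almost everywhere, and this cannot be improved. Capping the pilot estimate restores consistency.

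AMS *subject classifications*. 62G07, 62G20, 42B25.

*Key words and phrases.* Adaptive kernel estimator, almost everywhere convergence, maximal inequality, pilot estimate, square root law.

**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from a density $f$ on the real line, and write $K_h(z)=K(z/h)/h$. The ordinary kernel estimator is

$$\hat f(x\mid h)=n^{-1}\sum_{i=1}^nK_h(x-X_i).\tag{1}$$

Abramson (1982) proposed giving each observation a window inversely proportional to the square root of the density there. The ideal form of this estimator is

$$\tilde f(x\mid h)=n^{-1}\sum_{i=1}^nK_{w_i}(x-X_i),\qquad w_i=hf(X_i)^{-1/2}.\tag{2}$$

In practice $f$ is replaced by a pilot estimate [Silverman (1986), Hall and Marron (1988)], which gives

$$\hat f(x\mid h_1,h)=n^{-1}\sum_{i=1}^nK_{w_i}(x-X_i),\qquad w_i=hp_i^{-1/2},\quad p_i=\hat f(X_i\mid h_1).\tag{3}$$

Terrell and Scott (1992) discovered that small values of $f$ can spoil the $h^4$ bias of (2), because they produce very wide windows. Hall, Hu and Marron (1995) determined the size of this effect. They removed it by discarding the observations further than a multiple of $h$ from $x$, and obtained the rate $n^{-4/9}$ with $h\asymp n^{-1/9}$ and $h_1$ near $n^{-1/5}$. McKay (1993) instead bounded the windows from above. Giné and Sang (2010, 2013) proved uniform rates for these two remedies, and Nakarmi and Sang (2018) proved central limit theorems for the second. All of this work treats densities that are smooth near the point of estimation.

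Neither remedy affects the narrow windows produced by large values of $f$. Can those windows also do harm? The natural test is one that (1) passes: it is consistent at almost every $x$ for every density [see Devroye and Györfi (1985)]. For variable windows, the closest results known to us are the $L_1$ consistency theorem of Devroye (1985) and the uniform consistency theorem of Devroye and Penrod (1986). Both were developed for the nearest neighbor windows of Breiman, Meisel and Purcell (1977). We know of no study of almost everywhere convergence for the square root law.

It turns out that the tails cost only a rate of convergence, whereas the peaks can destroy convergence altogether. In Section 2 we find the sharp integrability condition for the ideal estimator. In Section 3 we show that the answer for (3) depends on how the pilot bandwidth is tied to the main one. In particular, the bandwidths recommended for smooth densities make the estimator diverge almost everywhere for some rough ones. Section 4 gives the exact size of the worst error and a simple repair. Proofs are in Section 5.

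Throughout, $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$ and has $K(0)>0$. We put $L_1(u)=\log(e+u)$, $L_2=L_1\circ L_1$ and $L_3=L_1\circ L_2$. The letter $\psi$ denotes a nonnegative, nondecreasing function on $[0,\infty)$.

**2. The ideal estimator.** We begin with (2), whose mean does not depend on $n$.

THEOREM 2.1. (i) *If $\int fL_2(f)<\infty$, then for almost every $x$,*

$$E\tilde f(x\mid h)\to f(x)\quad\text{as }h\to0,$$

*and $\tilde f(x\mid h)\to f(x)$ in probability whenever $h\to0$ and $nh\to\infty$.*

(ii) *If $\psi(u)=o\{L_2(u)\}$ as $u\to\infty$, there is a density $f$ on $[0,1]$, with $f\ge\frac12$ there and $\int f\psi(f)<\infty$, such that*

$$\limsup_{h\to0}E\tilde f(x\mid h)=\infty\quad\text{for almost every }x\in[0,1].$$

REMARK 2.1. An observation at $y$ has most influence at $x$ when its window is comparable to $|x-y|$, that is, when $f(y)\approx h^2/(x-y)^2$. The extra bias terms of Hall, Hu and Marron arise where $f$ meets this curve far from $x$. But $f$ can also meet it close to $x$, if a little mass is packed into narrow spikes at each of the distances $2^{-k}h$. The contributions from the different $k$ then add. This is easy to arrange for a single $x$. The work in (ii) is to arrange it for almost every $x$ at once.

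REMARK 2.2. The truncation of Hall, Hu and Marron multiplies the $i$th term of (2) or (3) by $1\{|x-X_i|<Dh\}$, for a constant $D$. Theorems 2.1, 3.1 and 3.2 remain true for the truncated estimators, with the positive statements restricted to points where $D^2f(x)\ge1$. The counterexamples use only observations that lie within $o(h)$ of $x$ and have windows $o(h)$. They therefore apply to McKay's estimator as well.

**3. The adaptive estimator.** For (3) we assume that, for fixed $\delta>0$ and $B\ge1$,

$$n^{-1+\delta}\le h_1\le Bh,\qquad h\le n^{-\delta}.\tag{4}$$

THEOREM 3.1. *Assume* (4) *and one of the following:*

(a) *$h_1\ge h/B$, with $f$ arbitrary;*

(b) *$h^\gamma/B\le h_1\le Bh^\gamma$ for a fixed $\gamma>1$, and $\int fL_2(f)<\infty$;*

(c) *$\int fL_1(f)L_3(f)<\infty$.*

*Then, with probability one, $\hat f(x\mid h_1,h)\to f(x)$ for almost every $x$, uniformly over the pairs $(h_1,h)$ allowed.*

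For the converse, say that the estimator *diverges* if, for almost every $x\in[0,1]$, there is a nonrandom sequence of sample sizes along which $\hat f(x\mid h_1,h)\to\infty$ with probability one. This rules out even convergence in probability.

THEOREM 3.2. (i) *Let $h_1=h_1(n)$ and $h=h(n)$ be nonrandom and satisfy* (4), *with $h_1/h\to0$ and $\inf_nh(n+1)/h(n)>0$. If $\psi=o(L_2)$, the estimator diverges for some density $f$ on $[0,1]$ with $f\ge\frac12$ and $\int f\psi(f)<\infty$.*

(ii) *Let $h=n^{-1/9}$, and let $1\le\lambda_n\to\infty$. If $\psi=o(L_1)$, there are nonrandom pilot bandwidths with*

$$\lambda_n^{-1}\le n^{1/5}h_1\le\lambda_n,$$

*and a density $f$ on $[0,1]$ with $f\ge\frac12$ and $\int f\psi(f)<\infty$, for which the estimator diverges.*

REMARK 3.1. Suppose that $h=n^{-\alpha}$ and $h_1=n^{-\alpha_1}$, where $0<\alpha\le\alpha_1<1$. Then the estimator is consistent almost everywhere for all densities if and only if $\alpha_1=\alpha$. The limit law in Theorem 4.2 of Hall, Hu and Marron (1995) is derived in the other case, $h_1/h\to0$.

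REMARK 3.2. The uniformity in Theorem 3.1 covers data driven bandwidths. Suppose that $n^{1/5}\hat h_1$ and $n^{1/9}\hat h$ are bounded away from zero and infinity in probability. Then (b), with $\gamma=9/5$, gives convergence in probability at almost every $x$ whenever $\int fL_2(f)<\infty$. Condition (9) of Hall, Hu and Marron allows $n^{1/5}h_1$ to range between two powers of $n$. By Theorem 3.2(ii), even an arbitrarily slowly widening range raises the required integrability from $\log\log f$ to $\log f$. In this last case our sufficient condition and our counterexample differ by the factor $L_3(f)$, and we have not closed that gap.

**4. Arbitrary densities, and a capped estimator.** Without any assumption on $f$, the estimator can overshoot, but only very slowly.

THEOREM 4.1. (i) *Assume* (4), *and let $f$ be any density. With probability one, for almost every $x$ and uniformly in the bandwidths,*

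$$f(x)-o(1)\le\hat f(x\mid h_1,h)=o(\log\log n).$$

(ii) *Let $h=n^{-\alpha}$ and $h_1=n^{-\alpha_1}$, with $0<\alpha<\alpha_1<1$, and let $0<\varepsilon_n\to0$. There is a density on $[0,1]$ such that, with probability one,*

$$\limsup_{n\to\infty}\frac{\hat f(x\mid h_1,h)}{\varepsilon_n\log\log n}=\infty\quad\text{for almost every }x\in[0,1].$$

REMARK 4.1. The lower bound in (i), together with dominated convergence, shows that $\int(f-\hat f)_+\to0$. Since (3) is a density, it is therefore $L_1$ consistent for every $f$. The overshoot occupies a small set which moves with $n$, and which may visit almost every point infinitely often.

To prevent this, it is enough to stop the windows near $x$ from becoming too narrow. Let $\check f(x\mid h_1,h)$ be defined by (3), with $p_i$ replaced by

$$\min\{p_i,\,1+2\hat f(x\mid h_1)\}.\tag{5}$$

This mirrors Abramson's (1982) clipping, which bounds $p_i$ from below. As with that device, the estimate need no longer integrate to 1.

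THEOREM 4.2. *Assume* (4), *and let $f$ be any density. With probability one, $\check f(x\mid h_1,h)\to f(x)$ at every Lebesgue point of $f$. The same holds for the truncated version at Lebesgue points where $D^2f(x)\ge1$. At a point of continuity of $f$, the truncated versions of $\check f$ and of* (3) *coincide for all large $n$, with probability one.*

Thus the cap leaves the asymptotic theory of the truncated estimator at smooth points unchanged.

**5. Proofs.**

5.1. *Preliminaries.* We write $c$ and $C$ for positive constants that depend only on $K$ and on the constants in the bandwidth conditions. Let $P$ be the law of $X_1$ and $P_n$ the empirical measure. Put $[y\pm r]=[y-r,y+r]$, and let $|\cdot|$ denote Lebesgue measure. For some $c_0\in(0,1]$,

$$cw^{-1}1\{|z|\le c_0w\}\le K_w(z)\le Cw^{-1}1\{|z|\le w\}.\tag{6}$$

In particular,

$$P_n(J)\le Ch_1p_i\quad\text{for every interval $J$ of length $c_0h_1$ containing $X_i$}.\tag{7}$$

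Apply Bernstein's inequality to the intervals whose endpoints are quantiles of orders $0,1/n,\dots,1$, and then the Borel–Cantelli lemma. This shows that, with probability one, for all large $n$ and all intervals $I$,

$$|P_n(I)-P(I)|\le C\{(P(I)n^{-1}\log n)^{1/2}+n^{-1}\log n\}.\tag{8}$$

Consequently

$$\tfrac12P(I)-Cn^{-1}\log n\le P_n(I)\le2P(I)+Cn^{-1}\log n.\tag{9}$$

By (4), $n^{-1}\log n=o(h_1)$. All arguments about (3) take place on the event (8), and are deterministic there. They apply to every sequence of allowed bandwidths, with an exceptional set of $x$ that does not depend on the sequence. This gives the stated uniformity.

Write (3) as $\hat f_{\le\Lambda}+\hat f_{>\Lambda}$, according as $p_i\le\Lambda$ or $p_i>\Lambda$. Split (2) in the same way, according to the value of $f(X_i)$.

LEMMA 5.1. *If $x$ is a Lebesgue point of $f$ and $\Lambda>f(x)$, then $E\tilde f_{\le\Lambda}(x)\to f(x)$ as $h\to0$. Under* (4), *$\hat f_{\le\Lambda}(x)\to f(x)$.*

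PROOF. We have

$$E\tilde f_{\le\Lambda}(x)=\int f(x-hz)^{3/2}K\{zf(x-hz)^{1/2}\}1\{f(x-hz)\le\Lambda\}\,dz.$$

The integrand is at most $C\min(\Lambda^{3/2},|z|^{-3})$, and $f(x-hz)\to f(x)$ in measure on bounded sets. The first assertion follows by dominated convergence, with or without truncation.

For the second, partition the line into intervals $J$ of length $c_0h_1$, and let $R\ge2B$. An observation at distance $d>Rh$ from $x$ contributes only if $p_i\le h^2/d^2$, and it then contributes at most $C/(nd)$. By (7), the interval containing it contributes at most $Ch_1h^2/d^3$. Summing over the intervals, we find that the observations outside $[x\pm Rh]$ contribute at most $CR^{-2}$.

Now fix any $R>0$ and $\eta>0$. Call $J$ good if the integral of $|f-f(x)|$ over the $h_1$-neighborhood of $J$ is at most $\eta h_1$. Since $x$ is a Lebesgue point, the bad intervals meeting $[x\pm Rh]$ have total length $o(h)$, and hence total $P$-measure $o(h)$. By (9), their total $P_n$-measure is also $o(h)$.

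If $X_i$ lies in a good interval, then (8) and the bounded variation of $K$ give $|p_i-f(x)|\le C\eta+o(1)$. The function $p^{1/2}K(zp^{1/2})1\{p\le\Lambda\}$ is bounded, and it is continuous at $p=f(x)$ uniformly in $|z|\le R$. Also $P_n[x\pm Rh]=O(h)$. Since $\eta$ is arbitrary, replacing $p_i$ by $f(x)$ for all $X_i\in[x\pm Rh]$ changes their contribution by $o(1)$. By (8) and the Lebesgue property, that contribution therefore tends to

$$f(x)\int_{|z|\le R}f(x)^{1/2}K\{zf(x)^{1/2}\}\,dz.\tag{10}$$

This equals $f(x)$ if $f(x)=0$ or $R^2f(x)\ge1$. Let $R\to\infty$, or take $R=D$ for the truncated estimator. $\square$

5.2. *Proof of Theorem* 4.2. At a Lebesgue point, (8) gives $\hat f(x\mid h_1)\to f(x)$. The cap in (5) is therefore at least 1 and tends to $1+2f(x)$.

If $R>1$, an observation at distance $d>Rh$ still contributes only when $p_i\le h^2/d^2$. The terms from $[x\pm Rh]$ are $O\{(nh)^{-1}\}$, and they are unaffected by the cap when $p_i$ is near $f(x)$. So the proof of Lemma 5.1 applies to the whole of $\check f$.

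At a point of continuity, $p_i\to f(x)$ uniformly over $X_i\in[x\pm Dh]$. Hence the cap is eventually inactive for these observations. $\square$

5.3. *Reduction to dyadic averages.* We use the familiar device of two dyadic grids. The cells of generation $u\in\mathbb Z$ are the intervals $2^{-u}[m,m+1)$ in the first grid, and their translates by $(-1)^u2^{-u}/3$ in the second. Each grid is nested. Any interval of length less than $2^{-u}/3$ lies in a generation $u$ cell of at least one of them.

For a given grid, let $E_u$ denote averaging over the cells of generation $u$, and let $E_\infty$ be the identity. Define

$$\sigma_k(v)=(v-4^k)_+-(v-4^{k+1})_+,\qquad S^A_{j,t}=\sum_{k=A}^{t-j}E_{j+k}\,\sigma_k(E_tf).\tag{11}$$

Let $\bar S^A_{j,t}$ be the sum of $S^A_{j,t}$ over the two grids. Let $f^*$ be the Hardy–Littlewood maximal function of $f$, which is finite almost everywhere.

LEMMA 5.2. *Define $j$ by $16h\le2^{-j}<32h$.*

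(i) *With $\Lambda=4^{A+1}$, we have $E\tilde f_{>\Lambda}(x)\le C\bar S^A_{j,\infty}(x)$.*

(ii) *Assume* (4), *let $t$ be an integer with $c\le2^th_1\le C$, and suppose that $f^*(x)<\infty$. There is a constant $a$ such that, with $\Lambda=4^{A+a}$, for all $A\ge A_0(x)$ and all large $n$,*

$$\hat f_{>\Lambda}(x)\le C\bar S^A_{j,t}(x).$$

PROOF. The interval $I_k=[x\pm2^{1-k}h]$ lies in a generation $j+k$ cell of one of the grids. When dealing with the index $k$, we use that grid.

(i) Where $4^{k+1}<f\le4^{k+2}$, we have $f\le6\sigma_k(f)$, and the window lies between $2^{-k-2}h$ and $2^{-k-1}h$. By (6), these points contribute at most

$$C2^{j+k}\int_{I_k}\sigma_k(f)\le CE_{j+k}\sigma_k(f)(x).$$

Sum over $k\ge A$.

(ii) Say that $X_i$ has level $k\ge A$ if $4^{k+a}<p_i\le4^{k+a+1}$ and $|x-X_i|\le w_i$. Then $c2^{-k}h\le w_i\le2^{-k}h$. By (6) and (9),

$$p_i\le Ch_1^{-1}P[X_i\pm h_1]+1.\tag{12}$$

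If $2^{-k}h<h_1+2^{-t}$, then $[X_i\pm h_1]\subset[x\pm Ch_1]$, and (12) gives $p_i\le Cf^*(x)+1$. This is impossible for large $A$. So we need only consider $k$ with $h_1+2^{-t}\le2^{-k}h$, and these satisfy $j+k\le t$.

By (12), if $a$ is large enough, some generation $t$ cell $Q$ meeting $[X_i\pm h_1]$ has $E_tf\ge4^{k+1}$ on it. This cell lies in $I_k$, and $\sigma_k(E_tf)=3\cdot4^k$ on it. By (7), the observations of level $k$ within distance $h_1$ of a given such $Q$ have total $P_n$-measure at most

$$C4^kh_1\le C\int_Q\sigma_k(E_tf).$$

Sum over $Q$ and use (6). Level $k$ is seen to contribute at most $CE_{j+k}\sigma_k(E_tf)(x)$. $\square$

5.4. *A maximal inequality.* In this subsection the grid is fixed. The first lemma is the classical energy inequality [see Garsia (1973)].

LEMMA 5.3. *For $k\ge k_0$, let $Y_k\ge0$ be constant on cells of generation $j+k$, and suppose that $E_{j+k}\sum_{l\ge k}Y_l\le\beta$. Then $\sum_{l\ge k_0}Y_l>\lambda$ on a proportion at most $2e^{-\lambda/(2\beta)}$ of each cell of generation $j+k_0$.*

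PROOF. The $p$th power of the sum is at most $p!\sum_{l_1\le\dots\le l_p}Y_{l_1}\cdots Y_{l_p}$. Conditioning successively shows that its average over the cell is at most $p!\beta^p$. Hence $\exp\{\sum Y_l/(2\beta)\}$ has average at most 2. $\square$

We also need the Calderón–Zygmund decomposition [Stein (1970)]. Given an integrable $F\ge0$ and $\varepsilon>0$, let $\Omega$ be the union of the maximal cells on which $F$ has average greater than $\varepsilon$. Let $\Pi$ be the operator that averages a function over each of these cells and leaves it unchanged outside $\Omega$. Then $\Pi$ is positive, preserves integrals and commutes with every $E_u$. Moreover,

$$|\Omega|\le\|F\|_1/\varepsilon,\qquad\Pi F\le2\varepsilon\ \text{a.e.},\qquad E_u\Pi=E_u\ \text{outside }\Omega.\tag{13}$$

The next lemma is the main step. The difficulty is that $E_tf$ changes with the pilot bandwidth, so that the same mass passes through many of the slices $\sigma_k$.

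LEMMA 5.4. *Let $t_0\le t_1\le\cdots$ be integers or $+\infty$. Let $A\ge3$, and suppose that $F_A=\sum_{k\ge A}\sigma_k(f)\log k$ is integrable. Then, for all $\varepsilon>0$,*

$$\Big|\Big\{\sup_{j\ge0}S^A_{j,t_j}>31\varepsilon\Big\}\Big|\le17\|F_A\|_1/\varepsilon.$$

PROOF. Construct $\Omega$ and $\Pi$ from $F=F_A$. For $k\ge A$, put

$$\Gamma_{j,k}=\Pi(E_{t_j}f-4^k)_+.$$

Since $(f-4^k)_+\le F/\log k$, Jensen's inequality and (13) give

$$0\le\Gamma_{j,k}\le2\varepsilon/\log k,\qquad\|\Gamma_{j,k}\|_1\le\|F\|_1.\tag{14}$$

For $A\le k\le t_j-j$, define

$$Y_{j,k}=E_{j+k}(\Gamma_{j,k}-\Gamma_{j,k+1}),\qquad \Delta_{j,k}=(E_{j+k}-E_j)(\Gamma_{j,k}-\Gamma_{j,k+1}).$$

Let both be zero for other $k$. Outside $\Omega$ we have $S^A_{j,t_j}=\sum_kY_{j,k}$.

We first show that, for each $k$,

$$\sum_j\|\Delta_{j,k}\|_2^2\le8k\varepsilon\|F\|_1.\tag{15}$$

Let $l$ be $k$ or $k+1$, and suppose that $j+k\le t_j$ and $j'\ge j+k$. By Jensen's inequality,

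$$(E_{t_j}f-4^l)_+\le E_{t_j}(E_{t_{j'}}f-4^l)_+.$$

Applying $E_{j+k}\Pi$ gives $0\le E_{j+k}\Gamma_{j,l}\le E_{j+k}\Gamma_{j',l}$. Therefore $\|E_{j+k}\Gamma_{j,l}\|_2\le\|E_{j'}\Gamma_{j',l}\|_2$. Also,

$$\|(E_{j+k}-E_j)\Gamma_{j,l}\|_2^2=\|E_{j+k}\Gamma_{j,l}\|_2^2-\|E_j\Gamma_{j,l}\|_2^2.$$

Sum this identity over those $j$ in one residue class modulo $k$ for which $j+k\le t_j$. By the preceding inequality the sum telescopes, and by (14) it is at most $\sup_j\|\Gamma_{j,l}\|_2^2\le2\varepsilon\|F\|_1$. There are $k$ residue classes and two values of $l$, so (15) follows.

Let $\kappa_j$ be the first $k$ for which $|\Delta_{j,k}|>\varepsilon/k^2$, with $\kappa_j=\infty$ if there is none. The set $\{\kappa_j=k\}$ is a union of cells of generation $j+k$. By (15) and Chebyshev's inequality,

$$\sum_j|\{\kappa_j=k\}|\le8k^5\|F\|_1/\varepsilon.\tag{16}$$

The terms before $\kappa_j$ are small:

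$$\sum_{k<\kappa_j}Y_{j,k}\le E_j\Gamma_{j,A}+\varepsilon\sum_{k\ge3}k^{-2}\le3\varepsilon.$$

For the remaining terms, note that when $m\ge k$,

$$E_{j+m}\sum_{l\ge m}Y_{j,l}\le E_{j+m}\Gamma_{j,m}\le2\varepsilon/\log k.$$

By Lemma 5.3, $\sum_{l\ge k}Y_{j,l}>28\varepsilon$ on a proportion at most $2k^{-7}$ of the set $\{\kappa_j=k\}$. Combining this with (16),

$$\Big|\Big\{\sup_j\sum_kY_{j,k}>31\varepsilon\Big\}\Big|\le\sum_{k\ge3}16k^{-2}\|F\|_1/\varepsilon\le16\|F\|_1/\varepsilon.$$

Adding $|\Omega|$ completes the proof. $\square$

5.5. *Proofs of Theorems* 2.1(i), 3.1 *and* 4.1(i). If $\int fL_2(f)<\infty$, then $\|F_A\|_1\to0$ as $A\to\infty$. Since $S^A_{j,t}$ is nonincreasing in $A$, Lemma 5.4 gives

$$\lim_{A\to\infty}\sup_j\bar S^A_{j,t_j}=0\quad\text{almost everywhere}.\tag{17}$$

Take $t_j=\infty$. Then (17) and Lemmas 5.1 and 5.2 show that $E\tilde f(x\mid h)\to f(x)$. The variance of $\tilde f_{\le\Lambda}(x)$ is at most $C\Lambda^{1/2}(nh)^{-1}E\tilde f_{\le\Lambda}(x)$, and $\tilde f_{>\Lambda}(x)$ is controlled by Markov's inequality. This proves Theorem 2.1(i).

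In Theorem 3.1(a) we may take $t=j$ in Lemma 5.2, and the sum in (11) is then empty. For (b), use (17) with $t_j=\lceil\gamma j\rceil$.

For (c), let $g_i=\sum_{2^i\le l<2^{i+1}}\sigma_l(f)$ and $U_i=2^{i+1}\sup_uE_ug_i$. When $j+k\le t$, Jensen's inequality gives $E_{j+k}\sigma_k(E_tf)\le E_{j+k}(f-4^k)_+$. Hence, for all $j$ and $t$,

$$S^A_{j,t}\le\sum_{i:\,2^{i+1}>A}U_i.$$

It is enough to show that $\sum U_i<\infty$ almost everywhere. We use the method of Stein and Weiss (1969) for adding functions of weak type. We have $|\{U_i>\lambda\}|\le a_i/\lambda$, where $a_i=2^{i+1}\|g_i\|_1$. The hypothesis in (c) implies that $\sum_{i\ge2}a_i\log i<\infty$. So almost every point has $U_i>1$ for only finitely many $i$. In addition,

$$\sum_{i\ge2}\int U_i1\{i^{-2}<U_i\le1\}\le\sum_{i\ge2}a_i(1+2\log i)<\infty.$$

The values $U_i\le i^{-2}$ are summable, and (c) follows.

The lower bound in Theorem 4.1(i) is a consequence of Lemma 5.1. For the upper bound, construct $\Omega$ and $\Pi$ from $F=(f-4^A)_+$. For each pair $(j,t)$, the functions $E_{j+k}\Pi\sigma_k(E_tf)$, $A\le k\le t-j$, satisfy Lemma 5.3 with $\beta=2\varepsilon$. Their sum therefore exceeds $16\varepsilon\log j$ on a proportion at most $2j^{-4}$ of each cell of generation $j$.

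By (4), only pairs with $t\le Cj$ matter. The Borel–Cantelli lemma shows that, almost everywhere outside $\Omega$,

$$\limsup_{j\to\infty}\ \max_{t\le Cj}S^A_{j,t}/\log j\le16\varepsilon.$$

For fixed $\varepsilon$, $|\Omega|\to0$ as $A\to\infty$. Also $\log j\le\log\log n+C$, and $\hat f_{\le\Lambda}(x)$ is bounded by Lemma 5.1. Since $\varepsilon$ is arbitrary, Lemma 5.2 gives the result. $\square$

5.6. *The form of the counterexamples.* From now on only the first grid is used. Each counterexample is

$$f=c_*1_{[0,1]}+\sum_{i\ge1}\nu_i.$$

Here $\nu_i$ is a nonnegative step function on $[0,1]$ with integral $\mu_i\le2^{-i-1}$, and $c_*=1-\sum\mu_i\ge\frac12$. We write $\nu_i(I)$ for the integral of $\nu_i$ over $I$.

The $\nu_i$ are chosen in turn, and stage $i$ uses finitely many sample sizes, all larger than those used before. Put $H_i=1+\sum_{i'<i}\sup\nu_{i'}$. We arrange two properties.

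(P1) The nonzero values of $\nu_i$ are at least $H_i$.

(P2) The function $\nu_i$ has average $\mu_i$ on every dyadic subinterval of $[0,1]$ of some length $\ell_i$. This length is smaller than every pilot bandwidth, and every interval of constancy, at the earlier stages.

By (P1), almost every point lies in the supports of only finitely many $\nu_i$, and $f\le2\nu_i$ for the last of them. Hence

$$\int f\psi(f)\le\psi(1)+2\sum_i\mu_i\,\psi(2\sup\nu_i).\tag{18}$$

By (P2), the stages after the $i$th together put mass at most $2h_1$ on $[y\pm h_1]$, whenever $h_1$ is used at stage $i$. So (6) and (9) give, for the sample sizes of stage $i$ with $i$ large,

$$ch_1^{-1}\nu_i[y\pm c_0h_1]-1\le\hat f(y\mid h_1)\le C\{h_1^{-1}\nu_i[y\pm h_1]+H_i\}.\tag{19}$$

By (9), we also have

$$P_n(I)\ge\nu_i(I)/4\quad\text{for every interval $I$ with }\nu_i(I)\ge c_0h_1.\tag{20}$$

In describing a single stage we omit the index $i$.

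5.7. *Proofs of Theorems* 2.1(ii), 3.2(i) *and* 4.1(ii). Choose $m$ so large that $M=2^m$ satisfies $4^M\ge H$, and let $T\ge M$ be an integer. For $0\le q<m$, let $e_q(y)$ be the binary digit of $y$ in position $T-2^q+1$. Put

$$k(y)=\sum_{q=0}^{m-1}2^qe_q(y).$$

This takes values in $\{0,\dots,M-1\}$, and it is constant on cells of generation $T$.

On a generation $T$ cell where $k(y)=k$, let $\nu$ equal $4^{M+k}$ on the leftmost fraction $\mu4^{-M-k}$ of the cell, and zero on the rest. Call this subinterval a spike of type $k$. Let $\nu^{(k)}$ be the part of $\nu$ on such spikes. Then (P1) holds, and so does (P2), with $\ell=2^{-T}$, if $T$ is large.

Given $x$, put $j=T-k(x)$. We claim that

$$\sum_{k=0}^{k(x)}E_{j+k}\nu^{(k)}(x)\ge\frac\mu4\,\#\{q\ge1:e_q(x)=e_{q-1}(x)=1\}.\tag{21}$$

To see this, take such a $q$, and let $k=k(x)-r$, where $2^q\le r<2^q+2^{q-1}$. Then $k$ and $k(x)$ have the same binary digits in the places above $q$. On the cell of generation $j+k=T-r$ containing $x$, the digits $e_{q+1},\dots,e_{m-1}$ are constant, while $e_0,\dots,e_q$ are independent and uniformly distributed. So $k(y)=k$ on a fraction $2^{-q-1}$ of this cell, and $E_{j+k}\nu^{(k)}(x)=\mu2^{-q-1}$. There are $2^{q-1}$ values of $r$, and different $q$ give disjoint ranges of $r$. This proves (21).

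By Chebyshev's inequality, applied to disjoint pairs of digits, the count in (21) is at least $m/16$ outside a set of measure $O(1/m)$.

Now choose the bandwidth so that

$$C_12^{M-j}\le h\le C_22^{M-j}.\tag{22}$$

Suppose that a point $y$ in a spike of type $k$ has window $w\asymp h2^{-M-k}$. If the constant $C_1$ is large, (6) gives $K_w(x-y)\ge c2^{j+k}$ whenever $y$ is in the generation $j+k$ cell containing $x$.

For the ideal estimator, (P2) shows that the later stages have average at most $3/2$ on each spike. They therefore exceed 3 on at most half of it, and on the other half $f\asymp4^{M+k}$. By (21), outside the exceptional set,

$$E\tilde f(x\mid h)\ge c\mu m.\tag{23}$$

For the adaptive estimator, let $n$ be the last sample size with $h(n)\ge C_12^{M-j}$. Since $h(n+1)/h(n)$ is bounded below, (22) holds with a constant $C_2$. Suppose that, for each of the $M$ possible values of $j$,

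$$h_1/h\le\mu2^{-6M}/C_2.\tag{24}$$

Because $h_1/h\to0$, this holds once $T$ is large. It implies that $h_1\le\mu2^{-T-4M}$, which is less than the length of any spike and less than the gap between any two. By (19), $p_i\asymp4^{M+k}$ for every observation in a spike of type $k$. By (20) and (21), outside the exceptional set,

$$\hat f(x\mid h_1,h)\ge c\mu m.\tag{25}$$

To prove Theorems 2.1(ii) and 3.2(i), take $m_i\ge2\cdot4^i$ so large that $\psi(2\cdot4^{2M_i})\le4^{-i}m_i$. This is possible because $L_2(2\cdot4^{2M})\le Cm$. Put $\mu_i=2^i/m_i$, and then choose $T_i$ large. The sum in (18) is finite, and $\mu_im_i\to\infty$. The exceptional sets have summable measures, so almost every $x$ lies in only finitely many of them. The two results now follow from (23) and (25).

To prove Theorem 4.1(ii), take $\mu_i=2^{-i-1}$ and $T_i=C_3M_i$, where $C_3$ is a large integer depending on $\alpha$ and $\alpha_1$. Since $h_1/h$ is a fixed positive power of $h$, (24) holds when $m_i$ is large. The sample sizes of stage $i$ satisfy $\log n\asymp M_i$, so $\log\log n\le Cm_i$. Choose $m_i\ge4^i$ so large that (P1) and (P2) hold and $\varepsilon_n\le4^{-i}$ at these sample sizes. By (25), the ratio in the theorem is at least $c2^i$ at stage $i$. $\square$

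5.8. *Proof of Theorem* 3.2(ii). Here the main bandwidth is nearly constant during a stage. As the pilot bandwidth shrinks, the point at which the estimator overshoots is swept along the line.

We may suppose that $\lambda_n\le1+\log n$. Let $M$ be even, with $\mu4^{M/2}\ge H$, and let $n_0$ be a large sample size. Choose powers of two, $\ell$ and $b$, such that

$$C_1\le\frac{n_0^{-1/9}}{\mu^{1/2}2^M\ell}<2C_1,\qquad n_0^{-1/5}\le b<2n_0^{-1/5},$$

where $C_1$ is a large constant. Put $b_s=4^{-s}b$, and set

$$h_1(n_0+s)=b_s/c_0,\qquad1\le s\le2^M.$$

At sample sizes belonging to no stage, let $h_1=n^{-1/5}$. If $n_0$ is large enough, then $n^{1/5}h_1\in[\lambda_n^{-1},\lambda_n]$, and $b_s/c_0\le\ell$ for all $s\ge-2^M$.

Divide $[0,1]$ into blocks of length $2^M\ell$. Divide each block into consecutive intervals $Q_1,\dots,Q_{2^M}$ of length $\ell$. Say that $y$ *passes test* $s$ if the dyadic interval of length $b_s$ containing $y$ is the leftmost quarter of the one of length $b_{s-1}$.

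On $Q_r$, let $\nu=\mu4^M$ at the points that pass all $M$ tests

$$r-1,\ r-2,\ r-4,\ \dots,\ r-2^{M-1},$$

and let $\nu=0$ elsewhere. The tests are independent, and each is passed by a quarter of the points. So $\nu$ has average $\mu$ on every $Q_r$, and (P1) and (P2) hold when $n_0$ is large.

Let $x\in Q_s$, where $s<2^M-2^{M/2}$. This excludes a set of measure at most $2^{1-M/2}$. Take $n=n_0+s$. Let $1\le q\le M/2$, and consider the $Q_r$ in the same block as $x$ for which

$$2^{q-1}<r-s\le2^q.\tag{26}$$

Exactly $M-q$ of the tests attached to $Q_r$ have index at most $s$. Hence, on a dyadic interval of length $b_s$ in $Q_r$, the average of $\nu$ is either 0 or $\mu4^{M-q}$. In the second case call the interval occupied. In $Q_{r-1}$ and $Q_{r+1}$ the corresponding averages are at most $\mu4^{M-q+1}$.

Since $c_0h_1=b_s$ and $h_1\le\ell$, (19) shows that $p_i\asymp\mu4^{M-q}$ for every observation in an occupied interval of $Q_r$. Its window therefore satisfies

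$$w_i\asymp h\mu^{-1/2}2^{q-M}\asymp C_12^q\ell.$$

Its distance from $x$ is at most $2^{q+1}\ell$, which is less than $c_0w_i$ if $C_1$ is large.

The occupied intervals of the $Q_r$ in (26) have total $\nu$-mass $\mu2^{q-1}\ell$. By (6) and (20), they contribute at least $c\mu$ to the estimator. Summing over $q$ gives

$$\hat f(x\mid h_1,h)\ge c\mu M.$$

Finally, take $\mu_i=2^i/M_i$, with $M_i\ge2\cdot4^i$ so large that $\psi(4^{M_i})\le4^{-i}M_i$ and $\mu_i4^{M_i/2}\ge H_i$. Then the sum in (18) is finite, $\mu_iM_i\to\infty$, and the excluded sets have summable measures. So the estimator diverges. $\square$
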